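# The lower-tail exponent of the least singular value for i.i.d. rows with uniformly square-integrable marginals

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $S$ be the sample second-moment matrix of $n$ independent copies of a random vector $X\in\mathbb R^p$, where $2\le p\le n$. Assuming only that the squares of the one-dimensional marginals of $X$ are uniformly integrable, we determine $n^{-1}\log\mathbb P(\lambda_{\min}(S)\le x)$ up to $o(1)$ and an arbitrarily small shift of $x>0$. The coordinates of $X$ may be dependent, and its quadratic forms need not concentrate. The exponent is a variational expression: a relative entropy plus the height of a barrier of an explicit function of a positive definite matrix. When $p/n\to y\in(0,1)$, we reduce the barrier to a scalar integral for scale mixtures of vectors with i.i.d. entries. In the same regime we show that, among isotropic vectors satisfying our assumption, the standard normal vector has the largest exponent.

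**Keywords:** Random matrices; Least singular value; Large deviations; Heavy tails.

**AMS MSC 2020:** 60B20; 60F10.

## 1 Introduction

This paper determines, on the exponential scale, how likely the least singular value of a matrix with i.i.d. heavy-tailed rows is to fall below a given level. No model is assumed for the dependence within a row.

Draw $X_1,\dots,X_n$ independently from a law $\mu$ on $\mathbb R^p$, write $X$ for a generic draw, and put
$$S=\frac1n\sum_{k=1}^nX_kX_k^\top .$$
Then $\lambda_{\min}(S)$ is the squared least singular value of the matrix with rows $X_k^\top/\sqrt n$. Both $p$ and $\mu$ may vary with $n$.

For standardized i.i.d. entries and $p/n\to y\in(0,1)$, this eigenvalue tends to $(1-\sqrt y)^2$. Bai and Yin [2] proved this with four moments and Tikhomirov [18] with two. Chafaï and Tikhomirov [3] extended it to vectors whose projections have concentrated norms. For general isotropic vectors, lower bounds were obtained in [11], [15] and [16]. Yaskov [19] found the optimal order of such bounds, at confidence $1-e^{-p}$, under the condition
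$$\mathbb P(|(X,a)|>t)\le Mt^{-2-\alpha}\qquad\text{for all }t>0,\ |a|=1, \tag{1.1}$$
with $\alpha\in(0,2]$. Mourtada [14] found the order of the exponent at small levels under a small-ball condition.

These bounds leave open the actual probability of failure. For Gaussian entries its exponent was computed by Katzav and Pérez Castillo [10]. Husson and McKenna [9] allowed deterministic weights on Gaussian rows, and pointed out in their Remark 2.17 that the answer cannot be universal. Fey, van der Hofstad and Klok [6] treated i.i.d. entries for fixed $p$, and bounded symmetric entries for $p=o(n/\log\log n)$. The closest non-Gaussian results in growing proportion concern the largest eigenvalue of matrices with independent sub-Gaussian entries [4], [8], [9].

We find the exponent under the single assumption
$$\lim_{t\to\infty}\ \sup_n\ \sup_{|a|=1}\ \mathbb E\,(X,a)^2\,\mathbf 1\{|(X,a)|>t\}=0. \tag{1.2}$$
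It covers the whole class (1.1), and it requires neither isotropy nor centring. We fix $K$ with $\|\mathbb EXX^\top\|\le K$ for all $n$.

Several ideas in the proof come from earlier work. Tilting by an integral over directions is due to Guionnet and Husson [8]. Cook, Ducatez and Guionnet [4] restricted that integral using low-entropy information on the eigenvector, and located the tilt by an intermediate value argument. Gaussian smoothing of the test vector was used by Oliveira [15]. The main new ingredient is Lemma 3.4: after conditioning on an event of probability $e^{-o(n)}$, any random unit vector has nearly Gaussian projections on $\mu$-most directions. That lemma is related to Sudakov's theorem [17], to Austin's decomposition of measures into concentrated pieces [1], and to Eldan's work on gradients of low complexity [5].

We state the results in Section 2 and prove them in Section 3. Four lemmas are proved in the Appendix, Section 4.

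## 2 Main results

For a $p\times p$ matrix $A$, put
$$\tau(A)=n^{-1}\operatorname{tr}A,\qquad q_A(X)=n^{-1}X^\top AX .$$
We identify scalars with multiples of the identity matrix. Relative entropy is denoted by $\mathrm{KL}$. The notation $\nu\le L\mu$ means that $\nu$ is a probability measure with $d\nu/d\mu\le L$. For such $\nu$, for $Q\succ0$ and for $z\in\mathbb R$, define
$$B_\nu(Q)=\int\frac{XX^\top}{1+q_Q(X)}\,d\nu,\qquad \Lambda(\nu)=\sup_{Q\succ0}\lambda_{\min}\big(B_\nu(Q)-Q^{-1}\big),$$
$$H_{\nu,z}(Q)=\int\log(1+q_Q)\,d\nu-\frac1n\log\det Q-z\,\tau(Q).$$
The critical points of $H_{\nu,z}$ are the solutions of
$$B_\nu(Q)-Q^{-1}=z. \tag{2.1}$$
This is a matrix form of the Marchenko–Pastur equation (compare [13]), and $\Lambda(\nu)$ has the form of Lehner's formula [12]. For $z<\Lambda(\nu)$, equation (2.1) has a least positive definite solution $Q_\nu(z)$; see Lemma 3.1.

Define the *barrier* by $\Delta_\nu(z)=0$ for $z\ge\Lambda(\nu)$, and otherwise by
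$$\Delta_\nu(z)=\inf_D\ \max_{0\le t\le1}\Big[H_{\nu,z}\big(Q_\nu(z)+tD\big)-H_{\nu,z}\big(Q_\nu(z)\big)\Big].$$
The infimum, with $\inf\emptyset=\infty$, is over the matrices $D$ satisfying
$$0\preceq D\preceq\sqrt n,\qquad \lambda_{\min}\big(B_\nu(Q_\nu(z)+D)\big)\le z. \tag{2.2}$$
Finally, let
$$J_L(x)=\inf\Big\{\mathrm{KL}(\nu|\mu)+\tfrac12\Delta_\nu(z):\ 0<z\le x,\ \nu\le L\mu\Big\}.$$
This deterministic quantity also depends on $n$ and $\mu$.

**Theorem 2.1.** *Assume (1.2) and $2\le p\le n$. For any $x>\varepsilon>0$ there is $L_0=L_0(x,\varepsilon,K)$ such that, for every fixed $L\ge L_0$, as $n\to\infty$,*
$$-J_L(x-\varepsilon)-o(1)\ \le\ \frac1n\log\mathbb P\big(\lambda_{\min}(S)\le x\big)\ \le\ -J_L(x+\varepsilon)+o(1).$$

The two terms in $J_L$ describe two mechanisms. The entropy pays for making the sample look as if it were drawn from $\nu$. The barrier pays for biasing all rows towards the orthogonal complement of a common random direction, a bias that is invisible in the law of one row. The theorem is asymptotic, and we obtain no rate for the $o(1)$ terms.

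Our second result concerns the vectors used in [19] to prove optimality:
$$X=\eta Z,\qquad Z=(\xi_1,\dots,\xi_p). \tag{2.3}$$
Here $\eta,\xi_1,\xi_2,\dots$ are independent, the $\xi_j$ are identically distributed, and their laws do not depend on $n$. For a unit vector $a$ of any finite length, let $\pi_a$ be the law of $(\eta^2,\sum_ja_j\xi_j)$. For a law $\rho$ of a pair $(\zeta,\omega)\in[0,\infty)\times\mathbb R$, put
$$\varphi_\rho(s)=\int\frac{\zeta}{1+s\zeta}\,d\rho-\frac ys .$$
For $\rho=\pi_a$, this is the function in [19, Lemma 3.2]. Define
$$\mathcal J(x)=\inf\Big\{\mathrm{KL}(\rho|\pi_a)+\frac12\int_0^r(\varphi_\rho(s)-x)_+\,ds:\ \int\frac{\zeta\omega^2}{1+r\zeta}\,d\rho\le x\Big\},$$
where the infimum is over all $a$, all $r\ge0$, and all $\rho$ with bounded density with respect to $\pi_a$.

**Theorem 2.2.** *Let (2.3) hold with $\mathbb E\xi_1=0$ and $\mathbb E\xi_1^2=\mathbb E\eta^2=1$, and let $p/n\to y\in(0,1)$. For $x>0$, all limit points of $n^{-1}\log\mathbb P(\lambda_{\min}(S)\le x)$ lie in $[-\mathcal J(x-),-\mathcal J(x+)]$. In particular, the limit is $-\mathcal J(x)$ at every continuity point of the non-increasing function $\mathcal J$.*

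The last result identifies the best possible exponent.

**Corollary 2.3.** *Assume (1.2), $\mathbb EXX^\top=I$ and $p/n\to y\in(0,1)$. Then, for every $x>0$,*
$$\liminf_{n\to\infty}\frac1n\log\mathbb P\big(\lambda_{\min}(S)\le x\big)\ \ge\ -\frac12\int_0^\infty\Big(\frac1{1+s}-\frac ys-x\Big)_+ds .$$
*For standard normal $X$, the limit exists and equals the right-hand side.*

## 3 Proofs

All objects may depend on $n$, and "bounded" means bounded uniformly in $n$. A statement proved for arbitrary bounded sequences of parameters therefore holds uniformly in them. To prove an asymptotic inequality, we may pass to subsequences.

We write $y_n=p/n$, $|A|=(A^\top A)^{1/2}$, $G(z)=(S-z)^{-1}$ and $S^{(k)}=S-X_kX_k^\top/n$. The vector $g\sim N(0,I/n)$ is independent of everything else.

We first record some elementary facts. The singular value decomposition gives $\int|q_A|\,d\mu\le K\tau|A|$, and shows that the functions $q_A$ with $\tau|A|$ bounded are uniformly integrable. Let $\nu\le L\mu$ and $Q,Q'\succeq0$. The map $B_\nu$ is decreasing, $0\preceq B_\nu\preceq LK$, and
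$$\lambda_{\min}(B_\nu(Q))\,\tau(Q)\le\tau(QB_\nu(Q))\le1. \tag{3.1}$$
Since $|(1+q)^{-1}-(1+q')^{-1}|\le\min\{1,|q-q'|\}$ for $q,q'\ge 0$, assumption (1.2) gives
$$\tau|Q-Q'|\to0\quad\Longrightarrow\quad\|B_\nu(Q)-B_\nu(Q')\|\to0. \tag{3.2}$$
For bounded $z$ and fixed $c>0$, the function $H_{\nu,z}$ is Lipschitz in the norm $\tau|\cdot|$ on $\{Q\succeq c\}$. For $m\in\mathbb R^p$, a Gaussian integral gives
$$\mathbb E_g\,e^{-(X,\,m+Q^{1/2}g)^2/2}=e^{-\psi_{Q,m}(X)},\qquad \psi_{Q,m}=\frac12\log(1+q_Q)+\frac{(X,m)^2}{2(1+q_Q)}. \tag{3.3}$$
We also use the standard entropy inequalities
$$\mathrm{KL}(P'|P)\ge\int h\,dP'-\log\int e^h\,dP,\qquad P'(E)\log\frac1{P(E)}\le\mathrm{KL}(P'|P)+\log2. \tag{3.4}$$

*Proof of Theorem 2.1.* We need four lemmas, all under the assumptions of the theorem. Their proofs are in the Appendix.

**Lemma 3.1.** *Let $\nu\le L\mu$. Then $\Lambda(\nu)\ge0$, and for $z<\Lambda(\nu)$ equation (2.1) has a least solution $Q_\nu(z)\succeq(LK+|z|)^{-1}$. Moreover,*
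$$Q_\nu(z)=\int_{[\Lambda(\nu),\infty)}\frac{R(dt)}{t-z}$$
*for a positive semidefinite matrix measure $R$ of total mass at most $I$. The derivative of $z\mapsto H_{\nu,z}(Q_\nu(z))$ is $-\tau(Q_\nu(z))$.*

**Lemma 3.2.** *For large $n$ there are partitions $\mathcal P_n$ of $\mathbb R^p$ into at most $\log n$ Borel sets such that*
$$\sup_{\|A\|\le1}\int\big|q_A-\mathbb E_\mu[q_A|\mathcal P_n]\big|\,d\mu\to0 .$$

Put $A_b=\int bXX^\top d\mu$, where $b$ ranges over the at most $n$ functions that are $\mathcal P_n$-measurable and take the values $\pm1$. Then $\|A_b\|\le K$, and Lemma 3.2 gives, for bounded $A$,
$$\int|q_A|\,d\mu\le\max_b|\tau(A_bA)|+o(1). \tag{3.5}$$

Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$. Call an event *negligible* if its $\mathbb P$-probability is $O(e^{-Cn})$ for every $C$.

**Lemma 3.3.** *Fix $L$ and $\gamma>0$. Let $\nu\le L\mu$, let $z\le\Lambda(\nu)-\gamma$ be bounded, let $A$ be a bounded deterministic matrix, and let $\delta_n\to0$. Outside a negligible event, the conditions*
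$$\sum_{\Omega\in\mathcal P_n}|\mu_n(\Omega)-\nu(\Omega)|\le\delta_n,\qquad\lambda_{\min}(S)\ge z+\gamma \tag{3.6}$$
*imply*
$$\tau\big(A(G(z)-Q_\nu(z))\big)=o(1),\qquad\int|q_{G(z)}-q_{Q_\nu(z)}|\,d\mu=o(1),$$
*and, for every fixed large $T$,*
$$\frac1n\log\det(S-z)=H_{\nu,z}(Q_\nu(z))-y_n+\frac1n\log\det\Big(1+\frac ST\Big)+O(1/T)+o(1).$$
*The error bounds are deterministic, and the constant in $O(1/T)$ depends only on $L$ and $K$.*

**Lemma 3.4.** *Let $u$ be any random unit vector in $\mathbb R^p$ under a probability measure $\mathbb P^*$, and let $\mathbb P^*(E)=e^{-o(n)}$. Along a subsequence there are events $E'\subset E$ with $\mathbb P^*(E')=e^{-o(n)}$ for which the following holds. Put*
$$\hat{\mathbb P}=\mathbb P^*(\,\cdot\,|E'),\qquad m=\hat{\mathbb E}u,\qquad V=n\,\hat{\mathbb E}(u-m)(u-m)^\top .$$

*(i) For every $\delta>0$ there is $c>0$ such that $\hat{\mathbb P}(|(u-m,a)|>\delta)\le e^{-cn}$ for all unit vectors $a$ and all large $n$.*

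*(ii) Locally uniformly in $s\in\mathbb R$,*
$$\int\Big|\hat{\mathbb E}e^{is(X,u-m)}-e^{-s^2q_V(X)/2}\Big|\,\mu(dX)\to0 .$$

We begin with a crude bound. With probability at least $1/2$, the first two coordinates of $X$ have squared norm at most $4K$. Averaging over the unit vectors of their plane, we find $a$ with $\mathbb P((X,a)^2\le x)\ge e^{-C_0}$, where $C_0=C_0(x,K)>0$. Hence
$$\mathbb P(\lambda_{\min}(S)\le x)\ge e^{-C_0n}. \tag{3.7}$$

**Upper bound, Step 1: conditioning.** Put $\beta=4C_0/\varepsilon$, and let $\mathbb P^*$ have density proportional to $\exp\{-\beta n(\lambda_{\min}(S)-x)_+\}$. This density is at most $1/\mathbb P(\lambda_{\min}(S)\le x)$, and
$$\mathbb P^*(\lambda_{\min}(S)>x+\varepsilon/2)\le e^{-C_0n}.$$
If $u_k$ is a unit bottom eigenvector of $S^{(k)}$, then
$$0\le n\big(\lambda_{\min}(S)-\lambda_{\min}(S^{(k)})\big)\le(X_k,u_k)^2 .$$
By Jensen's inequality, the $\mathbb P^*$-law of $X_k$ given the other rows is at most $L_1\mu$, where $L_1=e^{\beta K}$. The same is then true given $X_1,\dots,X_{k-1}$. We take $L_0=3L_1$.

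By the pigeonhole principle, along a subsequence there is an event $E$ with $\mathbb P^*(E)=e^{-o(n)}$ on which all the numbers $\mu_n(\Omega)$, $\Omega\in\mathcal P_n$, are constant and $\lambda_{\min}(S)$ converges uniformly to some $x'\in[0,x+\varepsilon/2]$. Apply Lemma 3.4 to $E$ and a measurably chosen unit bottom eigenvector $u$ of $S$. We obtain $\hat{\mathbb P}$, $m$ and $V$, with $|m|^2+\tau(V)=1$ and
$$\frac{d\hat{\mathbb P}}{d\mathbb P}\le\frac{e^{o(n)}}{\mathbb P(\lambda_{\min}(S)\le x)}. \tag{3.8}$$
Write $h_n=n^{-1}\mathrm{KL}(\hat{\mathbb P}|\mathbb P)\le C_0+o(1)$. By (3.8), it suffices to show that $J_L(x+\varepsilon)\le h_n+o(1)$.

Let $\hat\nu=\hat{\mathbb E}\mu_n$. Azuma's inequality under $\mathbb P^*$ gives $\hat\nu(U)\le L_1\mu(U)+o(1)$ for any deterministic sets $U$. For $U=\{d\hat\nu/d\mu>2L_1\}$, this forces $\hat\nu(U)\to0$. Thus $\nu=\hat\nu(\,\cdot\,|U^c)$ satisfies $\nu\le L_0\mu$ and is within $o(1)$ of $\hat\nu$ in total variation. Put $f=d\nu/d\mu$.

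Apply (3.4) to $\sum_k\max\{\log f(X_k),-M\}$ and let $M\to\infty$. This gives $h_n\ge\mathrm{KL}(\nu|\mu)-o(1)$, which settles the case $\Lambda(\nu)\le x+\varepsilon$. Assume from now on that $\Lambda(\nu)>x+\varepsilon$.

**Step 2: an entropy inequality along a ray.** Fix $\gamma\in(0,\varepsilon/4)$ and put
$$z=x'-\gamma,\qquad G=G(z),\qquad Q_t=Q_\nu(z)+tV .$$
We claim that, uniformly for bounded $t\ge0$,
$$2h_n\ge2\,\mathrm{KL}(\nu|\mu)+H_{\nu,x'}(Q_t)-H_{\nu,x'}(Q_0)+t\,m^\top\big(B_\nu(Q_t)-x'\big)m-o(1). \tag{3.9}$$

By (3.7) and (3.8), Lemma 3.3 applies under $\hat{\mathbb P}$, with $\gamma/2$ in place of $\gamma$. Hadamard's inequality and the bound on the conditional laws give
$$\hat{\mathbb E}\det\Big(1+\frac ST\Big)\le e^{o(n)}\,\mathbb E^*\prod_k\Big(1+\frac{|X_k|^2}{nT}\Big)\le e^{nL_1K/T+o(n)} .$$
This also makes $n^{-1}\log\det(S-z)$ uniformly integrable. Using Jensen's inequality and letting $T\to\infty$, we obtain
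$$\frac1n\hat{\mathbb E}\log\det(S-z)\le H_{\nu,z}(Q_0)-y_n+o(1).$$

Let $v=\sqrt t\,u+G^{1/2}g$, and let $\mathcal I$ be the mutual information between $v$ and the sample. It is at most the expected relative entropy of $N(\sqrt t\,u,G/n)$ with respect to $N(\sqrt t\,m,Q_t/n)$. Since $Q_t^{-1}$ is bounded, Lemma 3.3 gives
$$\begin{aligned}\frac{2\mathcal I}n&\le\hat{\mathbb E}\,\tau\big(Q_t^{-1}(G+tV)\big)-y_n+\frac1n\log\det Q_t+\frac1n\hat{\mathbb E}\log\det(S-z)\\&\le\frac1n\log\det Q_t+H_{\nu,z}(Q_0)-y_n+o(1).\end{aligned} \tag{3.10}$$
Also,
$$\hat{\mathbb E}\,v^\top Sv=tx'+y_n+z\tau(Q_0)+o(1). \tag{3.11}$$

For a fixed vector $X$, we have $\hat{\mathbb E}e^{is(X,v)}=\hat{\mathbb E}e^{is\sqrt t(X,u)-s^2q_G(X)/2}$. By Lemmas 3.3 and 3.4, this differs from $e^{is\sqrt t(X,m)-s^2q_{Q_t}(X)/2}$ by $o(1)$ in $L^1(\mu)$. Integrating over a standard normal $s$ yields
$$\hat{\mathbb E}e^{-(X,v)^2/2}=e^{-\psi(X)}+o(1)\quad\text{in }L^1(\mu),\qquad\psi=\psi_{Q_t,\sqrt t\,m}.$$

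Put $\theta=\max\{\log f,-M\}+\min\{\psi,M\}$. The expected relative entropy of the law of the sample given $v$, with respect to $\mathbb P$, equals $nh_n+\mathcal I$. Apply (3.4), given $v$, to $\sum_k[\theta(X_k)-(X_k,v)^2/2]$. Averaging over $v$ and using Jensen's inequality, we get
$$h_n+\frac{\mathcal I}n\ge\int\theta\,d\hat\nu-\frac12\hat{\mathbb E}\,v^\top Sv-\log\int e^{\theta(X)}\,\hat{\mathbb E}e^{-(X,v)^2/2}\,\mu(dX).$$
The last integral is at most $1+e^{-M}+o(1)$. Since $\theta$ is bounded, we may replace $\hat\nu$ by $\nu$. Since $\psi$ is uniformly integrable, we may then let $M\to\infty$. The result is
$$2h_n+\frac{2\mathcal I}n\ge2\,\mathrm{KL}(\nu|\mu)+\int\log(1+q_{Q_t})\,d\nu+t\,m^\top B_\nu(Q_t)m-\hat{\mathbb E}\,v^\top Sv-o(1).$$
Substituting (3.10), (3.11) and $|m|^2+\tau(V)=1$ gives (3.9).

**Step 3: extracting the barrier.** At most $n^{3/4}$ eigenvalues of $V$ exceed $n^{1/4}$. The unit sphere of their span has a $1/2$-net of size $e^{o(n)}$. By Lemma 3.4(i), the projection of $u-m$ on this span tends to zero in mean square. Replacing these eigenvalues by zero therefore changes $V$ by $o(1)$ in $\tau|\cdot|$. By (3.2) and the Lipschitz property of $H$, inequality (3.9) remains valid. We may thus assume that $\|V\|\le n^{1/4}$ and $|m|^2+\tau(V)\to1$.

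Put $z'=x'+\gamma$. If $B_\nu(Q_t)\succeq z'$, then the same holds at all earlier times, and (3.9) gives
$$2C_0+o(1)\ge\gamma t-\frac1n\log\frac{\det Q_t}{\det Q_0}\ge\gamma t-\log(1+Ct).$$
This fails for a large fixed $t$. Hence the first time $t_*$ at which $\lambda_{\min}(B_\nu(Q_t))\le z'$ is bounded. For $t\le t_*$, the term containing $m$ in (3.9) is non-negative.

By Lemma 3.1, $0\preceq Q_\nu(z')-Q_0\preceq C\gamma$, with $C$ independent of $\gamma$. So $D=t_*V$ satisfies (2.2) at the level $z'$. Moving the base point from $Q_0$ to $Q_\nu(z')$ changes the increments of $H$ by at most $C\gamma$, and replacing $x'$ by $z'$ decreases them. Therefore
$$\mathrm{KL}(\nu|\mu)+\tfrac12\Delta_\nu(z')\le h_n+C\gamma+o(1).$$
Since $0<z'\le x+\varepsilon$ and $\gamma$ is arbitrary, the upper bound follows.

**Lower bound, Step 1: reductions.** After renaming the parameters, we must show for all fixed $x,\varepsilon,L$ that
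$$\mathbb P(\lambda_{\min}(S)\le x+4\varepsilon)\ge e^{-nJ_L(x)-o(n)} .$$
Put $x_1=x+3\varepsilon$ and $E_1=\{\lambda_{\min}(S^{(n)})\le x_1\}$. Given $S^{(n)}$, the last row raises the least eigenvalue by more than $\varepsilon$ with probability at most $K/(\varepsilon n)$. It is therefore enough to bound $\mathbb P(E_1)$ from below.

By (3.7), we may assume that $J_L(x)\le C_0$. Choose $(z,\nu)$ attaining $J_L(x)$ up to $1/n$, and put $f=d\nu/d\mu$. In this part, $M=\log\log n$ and $\ell=\max\{\log f,-M\}$, so that $\int\ell\,d\nu=\mathrm{KL}(\nu|\mu)+o(1)$.

If $\nu^{\otimes n}(E_1)\ge n^{-2}$, Hoeffding's inequality for $\sum_k\ell(X_k)$ and a change of measure give $\mathbb P(E_1)\ge e^{-n\mathrm{KL}(\nu|\mu)-o(n)}$, which suffices. Assume that $\nu^{\otimes n}(E_1)<n^{-2}$. We claim that
$$\Lambda(\nu)\ge x+\varepsilon\quad\text{for large }n. \tag{3.12}$$

To prove this, work under $\nu^{\otimes n}$ and put $w=x+2\varepsilon$. Let $G_k=(S^{(k)}-w)^{-1}$ if $S^{(k)}\succ x_1$, and $G_k=0$ otherwise. Then $\|G_k\|\le1/\varepsilon$. Put $\bar G=\mathbb EG_n$. Since $a^\top G_na\ge1/(a^\top S^{(n)}a)$ off $E_1$ for unit $a$, Markov's inequality gives $\bar G\succeq c>0$.

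For fixed $\delta>0$, replacing one row changes $\tau(A_b(S^{(n)}-w-i\delta)^{-1})$ by $O(1/n)$. These variables are therefore exponentially concentrated. Off $E_1$, they are within $C\delta$ of $\tau(A_bG_n)$. By (3.5), $\mathbb E\int|q_{G_n}-q_{\bar G}|\,d\mu\to0$.

With probability at least $1-1/n$, we have $S^{(k)}\succ x_1$ for all $k$. On that event, the Sherman–Morrison formula gives
$$1+wG(w)=\frac1n\sum_k\frac{G_kX_kX_k^\top}{1+q_{G_k}(X_k)},\qquad G(w)=G_n-\frac{G_nX_nX_n^\top G_n}{n(1+q_{G_n}(X_n))}.$$
The variables $(X_n,G_na)(X_n,a')$, for unit vectors $a,a'$, are uniformly integrable. Taking expectations, we get $1+w\bar G=\bar GB_\nu(\bar G)+o(1)$ in operator norm. Thus $B_\nu(\bar G)-\bar G^{-1}=w+o(1)$, which proves (3.12).

**Step 2: a path of tilted laws.** Choose $D$ satisfying (2.2) and attaining $\Delta_\nu(z)$ up to $1/n$. Fix $\kappa\in(0,\varepsilon/4)$. Let $Q_*$ be the first point of the segment from $Q_\nu(z)$ to $Q_\nu(z)+D$ at which $\lambda_{\min}(B_\nu(Q_*))\le z+\kappa$, and let $a$ be a corresponding unit eigenvector. By (3.1) and Lemma 3.1, $\tau(Q_*)$ is bounded and $\|Q_*\|=O(\sqrt n)$.

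Consider the following path of pairs $(Q,m)$. On its last three pieces we also specify a level $w$.

- (a) $Q$ moves linearly from $0$ to $Q_\nu(-1/\kappa)$, and $m=0$.
- (b) $Q=Q_\nu(w)$ for $-1/\kappa\le w\le z$, and $m=0$.
- (c) $Q$ moves linearly from $Q_\nu(z)$ to $Q_*$, with $m=0$ and $w=z$.
- (d) $Q=Q_*$ and $m=ta$ for $0\le t\le t_1$, with $w=z+2\kappa$.

The constant $t_1$ is chosen below. The matrix $Q$ increases along the path. On (b)–(d),
$$H_{\nu,w}(Q)-H_{\nu,w}(Q_\nu(w))+m^\top(B_\nu(Q)-w)m\le\Delta_\nu(z)+C\kappa-\kappa|m|^2+\frac1n, \tag{3.13}$$
with $C$ independent of $\kappa$. This is clear on (b) and (c). On (d) it follows from the choice of $a$ and the derivative formula in Lemma 3.1, because $\tau(Q_\nu(\cdot))\le2/\varepsilon$ on $[z,z+2\kappa]$.

Discretize the path by points $(Q_j,m_j)$, $0\le j\le N=O(n^7)$, with steps of norm at most $n^{-6}$. Put
$$\psi_j=\psi_{Q_j,m_j},\qquad v_j=m_j+Q_j^{1/2}g,\qquad U=\{q_{Q_*}(X)\le M,\ (X,a)^2\le M\},$$
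$$f_{j,g}(X)=\mathbf 1_U(X)\,f(X)\,e^{\psi_j(X)-(X,v_j)^2/2}.$$
Then $\nu(U)\to1$ and $f_{j,g}\le(\log n)^{O(1)}$. By (3.3), $\mathbb E_gf_{j,g}=\mathbf 1_Uf$.

Call $g$ *good* if the following relations hold for all $j$, with errors $O(n^{-1/8})$:
$$|g|^2\approx y_n,\qquad|v_j|^2\approx|m_j|^2+\tau(Q_j),\qquad\int\chi f_{j,g}\,d\mu\approx\int_U\chi\,d\nu .$$
Here $\chi$ ranges over $1$, $\ell$, $\psi_j$ and the indicators of the sets in $\mathcal P_n$. The quantities $|g|$, $|v_j|$ and $\int\chi f_{j,g}\,d\mu$ are Lipschitz in $g$ with constant $n^{1/4}(\log n)^{O(1)}$. By Gaussian concentration, $g$ is good with probability tending to one.

For good $g$, let $\Pi_{j,g}$ be the law of $n$ i.i.d. rows whose $\mu$-density is proportional to $f_{j,g}$. Put $\Pi_j=\mathbb E_g[\mathbf 1_{\rm good}\Pi_{j,g}]$. We claim that, uniformly in $j$ and in events $E\subset\{S\succ x_1\}$,
$$\Pi_j(E)\le\exp\Big\{n\Big(J_L(x)+C\kappa-\frac\kappa2|m_j|^2+o(1)\Big)\Big\}\,\mathbb P(E)+O(n^{-20}). \tag{3.14}$$
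On piece (a), the same bound holds for all events $E$.

By Hoeffding's inequality, outside a set of $\Pi_j$-mass $O(n^{-20})$, the first condition in (3.6) holds for some $\delta_n\to0$, and
$$\frac{d\Pi_j}{d\mathbb P}\le\exp\Big\{n\Big(\mathrm{KL}(\nu|\mu)+\int\psi_j\,d\nu+o(1)\Big)\Big\}\ \mathbb E_g\big[\mathbf 1_{\rm good}\,e^{-nv_j^\top Sv_j/2}\big]. \tag{3.15}$$
On (a) we have $\int\psi_j\,d\nu\le LK\kappa$, and (3.14) follows.

On (b)–(d), the right-hand side of (3.15) is $e^{O(n)}$, so we may also discard the negligible event of Lemma 3.3. If $S\succ x_1$, that lemma then gives
$$\frac1n\log\det(S-w)\ge H_{\nu,w}(Q_\nu(w))-y_n-o(1).$$
The vector $v_j$ has density $(n/2\pi)^{p/2}(\det Q_j)^{-1/2}e^{-n|g|^2/2}$. Use the values of $|g|^2$ and $|v_j|^2$ for good $g$, and then integrate $e^{-nv^\top(S-w)v/2}$ over all of $\mathbb R^p$. This gives
$$\mathbb E_g\big[\mathbf 1_{\rm good}\,e^{-nv_j^\top Sv_j/2}\big]\le\frac{\exp\{-\frac n2[\,y_n+w|m_j|^2+w\tau(Q_j)\,]+o(n)\}}{\sqrt{\det Q_j\,\det(S-w)}} .$$
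Hence $\frac2n\log(d\Pi_j/d\mathbb P)$ is at most $2\,\mathrm{KL}(\nu|\mu)+o(1)$ plus the left-hand side of (3.13). This proves (3.14).

**Step 3: crossing the level.** Choose $t_1$ so large that the exponent in (3.14) is at most $-n$ for $j=N$. Then $\Pi_N(S\succ x_1)\to0$.

The law $\Pi_{0,g}$ does not depend on $g$. If it gives $\{S\succ x_1\}$ probability less than $3/4$, then it gives $E_1$ probability at least $1/4$, and we apply (3.14) to $E_1$.

Otherwise, for a set of good $g$ of probability at least $1/2$, the numbers $\Pi_{j,g}(S\succ x_1)$ pass from at least $3/4$ to at most $1/4$. They do so in steps of size $o(1)$. Indeed, $|v_j-v_{j+1}|=O(n^{-3})$, so $\int|f_{j,g}-f_{j+1,g}|\,d\mu=o(1/n)$. Thus one of these numbers lies in $[1/4,3/4]$.

If $S^{(k)}\succ x_1$, then $S\succ x_1$ for every value of $X_k$. The Efron–Stein inequality for the indicator of $\{S\succ x_1\}$ therefore gives, for this $j$,
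$$\frac3{16}\le n\,\Pi_{j,g}\big(E_1\cap\{S\succ x_1\}\big).$$
Averaging over $g$, we find a deterministic $j$ with $\Pi_j(E_1\cap\{S\succ x_1\})\ge cn^{-8}$, and we apply (3.14) to this event.

In both cases $\mathbb P(E_1)\ge e^{-n(J_L(x)+C\kappa+o(1))}$. Letting $\kappa\to0$ completes the proof. $\square$

*Proof of Theorem 2.2.* Put $\zeta=\eta^2$. Split each $\xi_j$ into a bounded centred part and a part of small variance. This shows that (1.2) holds. It also shows that
$$\mathbb E|q_A(X)-\zeta\tau(A)|\to0\quad\text{if }\tau|A|=O(1)\text{ and }\|A\|=O(\sqrt n), \tag{3.16}$$
because for bounded entries the variance of $q_A(Z)$ is $O(n^{-1/2})$.

Let $\mathbb P'\le L\mathbb P$ be a law for $(\eta,Z)$. Denote the resulting laws of $X$ and of $(\zeta,(Z,a))$ by $\nu$ and $\rho_a$. The function $\varphi=\varphi_{\rho_a}$ does not depend on $a$. It is unimodal, since $s^2\varphi'(s)$ decreases. Put $B[r]=\mathbb E'[XX^\top/(1+r\zeta)]$, so that $a^\top B[r]a$ is the integral in the constraint defining $\mathcal J$. For $Q\succeq0$ as in (3.16), and uniformly in $r>0$,
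$$\|B_\nu(Q)-B[\tau(Q)]\|\to0,\qquad\tau\big|B[r]-\varphi(r)-y/r\big|\to0. \tag{3.17}$$

Suppose that $z\le\Lambda(\nu)-\varepsilon$ is bounded, and put $Q_0=Q_\nu(z)$ and $r_0=\tau(Q_0)$. Both $Q_0$ and its inverse are bounded. By (2.1) and (3.17),
$$\tau|Q_0-r_0/y|\to0,\qquad\varphi(r_0)=z+o(1).$$
Applying this at all smaller bounded levels, and using $\varphi(s)\le L-y/s$ for small $s$, we get $\varphi\le z+o(1)$ on $(0,r_0]$. Let $Q=Q_0+tD$, where $0\preceq tD\preceq\sqrt n$ and $\tau(Q)$ is bounded. By (3.16) and the arithmetic–geometric mean inequality,
$$H_{\nu,z}(Q)-H_{\nu,z}(Q_0)\ge\int_{r_0}^{\tau(Q)}(\varphi(s)-z)\,ds-o(1), \tag{3.18}$$
with asymptotic equality if $D$ is scalar.

We first show that $\liminf J_L(x)\ge\mathcal J(x+3\varepsilon)$. Given $z\in(0,x]$ and $\nu\le L\mu$, take $d\mathbb P'/d\mathbb P=(d\nu/d\mu)(X)$. Then $\mathrm{KL}(\rho_a|\pi_a)\le\mathrm{KL}(\nu|\mu)$ for every $a$.

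Suppose that $\Lambda(\nu)>x+\varepsilon$, and let $D$ satisfy (2.2). Stop the segment $Q_0+tD$ at the first point $Q$ with $\lambda_{\min}(B_\nu(Q))\le x$. By (3.1), $r=\tau(Q)$ is bounded, and by (3.17), $\lambda_{\min}(B[r])\le x+o(1)$. By (3.18) and unimodality, the largest increment of $H_{\nu,z}$ on the segment is at least $\int_0^r(\varphi-x-\varepsilon)_+\,ds-o(1)$. This gives the required bound.

Suppose instead that $\Lambda(\nu)\le x+\varepsilon$. Let $r$ be the first solution of $\varphi(r)=x+3\varepsilon$ in $(0,L/x]$, and let $r=L/x$ if there is none. It suffices to check that $\lambda_{\min}(B[r])\le x+3\varepsilon$. This is clear if $r=L/x$, since $B[r]\preceq L/r$. If it failed in the other case, then $Q=(B[r]-x-2\varepsilon)^{-1}$ would be bounded, with
$$\tau(Q)=\frac y{y/r+\varepsilon}+o(1)<r .$$
Then (3.17) would give $B_\nu(Q)-Q^{-1}\succeq x+2\varepsilon-o(1)$, a contradiction.

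Conversely, fix $(a,r,\rho)$ admissible for $\mathcal J(x)$, and take $L$ larger than the bound on $d\rho/d\pi_a$. Tilt $\mathbb P$ by this density, so that $\rho_a=\rho$ and $\mathrm{KL}(\nu|\mu)\le\mathrm{KL}(\rho|\pi_a)$. If $\Lambda(\nu)\le x+2\varepsilon$, then $\Delta_\nu(x+2\varepsilon)=0$. Otherwise take $z=x+\varepsilon$ and $D=(r-r_0)_+/y_n$. By (3.17), $D$ satisfies (2.2) for large $n$. The equality case of (3.18) gives
$$\Delta_\nu(z)\le\int_0^r(\varphi-x)_+\,ds+o(1).$$
Thus $\limsup J_L(x+2\varepsilon)\le\mathcal J(x)+\varepsilon$ for all large $L$. It remains to apply Theorem 2.1 and let $\varepsilon\to0$. $\square$

*Proof of Corollary 2.3.* Put $\varphi(s)=(1+s)^{-1}-y/s$, take $\nu=\mu$, and fix $\varepsilon\in(0,x/2)$. If $\Lambda(\mu)\le x-\varepsilon$, then $J_L(x-\varepsilon)=0$.

Otherwise, put $z=x-2\varepsilon$, $Q_0=Q_\mu(z)$ and $r_0=\tau(Q_0)=\int q_{Q_0}\,d\mu$. The matrix $D=Q_0/(zr_0)$ is bounded, and it satisfies (2.2) by (3.1). By Jensen's inequality,
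$$\frac d{ds}H_{\mu,z}(sQ_0)=\int\frac{q_{Q_0}}{1+sq_{Q_0}}\,d\mu-\frac{y_n}s-zr_0\le r_0\big(\varphi(sr_0)-z\big)+o(1),\qquad s\ge1.$$
Hence $\Delta_\mu(z)\le\int_0^\infty(\varphi-z)_+\,ds+o(1)$. The inequality follows from Theorem 2.1 as $\varepsilon\to0$.

Now let $X$ be standard normal. We may assume that $\{\varphi>x\}$ is a non-empty interval $(s_1,s_2)$. Let $(\rho,r)$ be admissible for $\mathcal J(x)$, with $r<s_2$. Applying (3.4) to $-(s_2-r)\omega^2/(2(1+r))$ gives
$$\mathrm{KL}(\rho|\pi_a)\ge\frac12\int_r^{s_2}\Big(\frac1{1+s}-x\Big)ds\ge\frac12\int_r^\infty(\varphi-x)_+\,ds .$$
For $r\ge s_2$, the last integral vanishes. So $\mathcal J(x)\ge\frac12\int_0^\infty(\varphi-x)_+\,ds$. The right-hand side is continuous in $x>0$, and Theorem 2.2 gives the matching upper bound. $\square$

## 4 Appendix

Let $X'$ be an independent copy of $X$. We use twice that the kernel
$$k(X,X')=(X,X')^2/n$$
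is uniformly integrable. Indeed, $|X'|^2/n$ is uniformly integrable, and (1.2) applies to $(X,X'/|X'|)^2$ conditionally on $X'$.

*Proof of Lemma 3.1.* Large scalar matrices $Q$ show that $\Lambda=\Lambda(\nu)\ge0$. For $z<\Lambda$, put
$$Q^{(0)}=0,\qquad Q^{(j+1)}=(B_\nu(Q^{(j)})-z)^{-1}.$$
If $Q\succ0$ and $B_\nu(Q)-Q^{-1}\succeq z$, induction shows that the iterates are well defined, increasing and at most $Q$. Their limit is therefore the least solution of (2.1). It is at least $Q^{(1)}\succeq(LK+|z|)^{-1}$.

If $\operatorname{Im}Q\succ0$, then $\operatorname{Im}B_\nu(Q)\preceq0$. By induction, each $Q^{(j)}$ with $j\ge1$ extends analytically to $\mathbb C\setminus[\Lambda,\infty)$ and has positive definite imaginary part in the upper half-plane. Also, $-zQ^{(j)}(z)\to I$ as $z\to-\infty$. By the Nevanlinna representation, $Q^{(j)}$ is the Stieltjes transform of a matrix measure of mass $I$ on $[\Lambda,\infty)$. A vague limit of these measures gives $R$. The derivative formula holds because $Q_\nu(z)$ is a critical point of $H_{\nu,z}$. $\square$

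*Proof of Lemma 3.2.* We use the weak regularity lemma of Frieze and Kannan [7]. It says that, for a kernel $k_0$ bounded by $M$ and for $\delta>0$, there is a partition $\mathcal P$ into at most $N(M,\delta)$ sets such that
$$\Big|\iint b(X)b'(X')\big(k_0-\mathbb E[k_0|\mathcal P\otimes\mathcal P]\big)\,d\mu\,d\mu\Big|\le\delta\qquad\text{whenever }|b|,|b'|\le1 .$$
Apply it to $k_0=\min\{k,M\}$. For $|b|\le1$, put $b_0=b-\mathbb E_\mu[b|\mathcal P]$. If $\|A\|\le1$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}\Big|\int b\,\big(q_A-\mathbb E_\mu[q_A|\mathcal P]\big)\,d\mu\Big|^2&=\Big|\tau\Big(A\int b_0XX^\top d\mu\Big)\Big|^2\\&\le\iint b_0(X)b_0(X')\,k\,d\mu\,d\mu\le4\delta+4\,\mathbb E(k-M)_+ .\end{aligned}$$
Now let $M\to\infty$ and $\delta\to0$ sufficiently slowly with $n$. $\square$

*Proof of Lemma 3.3.* First fix $z<0$, and write $G=G(z)$ and $Q=Q_\nu(z)$. Suppose that, for some $\kappa>0$ and along a subsequence, the event $E$ on which the first condition in (3.6) holds and $\tau(A(G-Q))>\kappa$ has probability at least $e^{-Cn}$.

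By the pigeonhole principle, we may increase $C$ and shrink $E$ so that each number $\int_\Omega q_G\,d\mu$, $\Omega\in\mathcal P_n$, varies by at most $1/n$ on $E$. The event remains invariant under permutations of the rows. Put $\tilde{\mathbb P}=\mathbb P(\,\cdot\,|E)$ and $\bar G=\tilde{\mathbb E}G$. By Lemma 3.2,
$$\int|q_G-q_{\bar G}|\,d\mu\to0\quad\text{uniformly on }E. \tag{4.1}$$

Fix a small $\theta>0$ and a large $M$. By the chain rule for entropy, there is $j\in[(1-2\theta)n,(1-\theta)n]$ such that the $\tilde{\mathbb P}$-law of $X_j$ given $X_1,\dots,X_{j-1}$ has expected relative entropy at most $2C/\theta$ with respect to $\mu$. Put
$$d(X)=\max\Big\{1,\frac{q_I(X)}M\Big\},\qquad R_l=\Big(\frac1n\sum_{k\le l}\frac{X_kX_k^\top}{d(X_k)}-z\Big)^{-1}.$$
For $\|A'\|\le1$, exchangeability and the Sherman–Morrison formula give
$$\tilde{\mathbb E}\,\tau\big(A'(1+zR_j)\big)=\frac jn\,\tilde{\mathbb E}F(X_j),\qquad F=\frac{q_{A'R_{j-1}}}{d+q_{R_{j-1}}}. \tag{4.2}$$

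The function $F$ is determined by the first $j-1$ rows. It is a bounded Lipschitz function of the three forms $q_{A'R_{j-1}}$, $q_{R_{j-1}}$ and $q_I$ on the convex set where $|q_{A'R_{j-1}}|\le q_I/|z|$ and $0\le q_{R_{j-1}}\le q_I/|z|$. Replace these forms by their conditional expectations given $\mathcal P_n$. We obtain a bounded $\mathcal P_n$-measurable function $\bar F$ with $\int|F-\bar F|\,d\mu\to0$ uniformly. By the choice of $j$ and (3.4), $\tilde{\mathbb E}|F-\bar F|(X_j)\to0$.

By exchangeability, $\tilde{\mathbb E}\bar F(X_j)$ is the expected average of $\bar F$ over $X_j,\dots,X_n$. These rows form a sample without replacement, of size at least $\theta n$, from all the rows. Their frequencies in the sets of $\mathcal P_n$ thus differ from those of $\nu$ by $o(1)$ in expected $\ell^1$ distance. It follows that
$$\tilde{\mathbb E}F(X_j)=\tilde{\mathbb E}\int F\,d\nu+o(1).$$

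By (3.4), $\tilde{\mathbb P}(q_I(X_1)>M)=O(1/\log M)$. Counting ranks, we get $\tilde{\mathbb E}\,\tau|R_l-G|=O(\theta+1/\log M)$ for $l=j-1,j$. In (4.2), let $n\to\infty$, and then $\theta\to0$ and $M\to\infty$. The uniform integrability of $q_I$ under $\nu$ and (4.1) give
$$\tau\big(A'(1+z\bar G)\big)=\tilde{\mathbb E}\int\frac{q_{A'G}}{1+q_G}\,d\nu+o(1)=\tau\big(A'\bar GB_\nu(\bar G)\big)+o(1).$$
Since $A'$ is arbitrary, the matrix $Q'=(B_\nu(\bar G)-z)^{-1}$ satisfies $\tau|Q'-\bar G|\to0$. By (3.2), $Q'^{-1}=B_\nu(Q')-z+o(1)$ in operator norm.

Let $s$ be the least number with $Q'\preceq sQ$. If $s>1$, then $B_\nu(Q')\succeq B_\nu(Q)/s$, and so
$$Q'^{-1}-Q^{-1}/s\succeq|z|(1-1/s)-o(1).$$
The left-hand side is singular, whence $s\le1+o(1)$. The same argument applies with $Q$ and $Q'$ interchanged. Thus $\tau|\bar G-Q|\to0$, which contradicts the definition of $E$. Together with the same argument for $-A$, this proves the first assertion for fixed negative $z$.

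For general $z$, on the event (3.6), the function $w\mapsto\tau(A(G(w)-Q_\nu(w)))$ is analytic and uniformly bounded on $\{\operatorname{Re}w<z+\gamma/2\}$. By Montel's theorem, it is as small as we wish on $[-T,z]$ once it is small enough at sufficiently many fixed negative points. A diagonal choice of tolerances proves the first assertion, uniformly on $[-T,z]$. The second follows from (3.5) and a union bound.

Finally, the difference $n^{-1}\log\det(S-w)-H_{\nu,w}(Q_\nu(w))$ has derivative $-\tau(G(w)-Q_\nu(w))=o(1)$ on $[-T,z]$. By (2.1), $Q_\nu(-T)=T^{-1}(1+O(1/T))$, so
$$H_{\nu,-T}(Q_\nu(-T))=y_n\log T+y_n+O(1/T).$$
Integrating from $-T$ to $z$ proves the last assertion. $\square$

*Proof of Lemma 3.4.* We first construct $E'$. Enumerate the rationals as $s_1,s_2,\dots$, and consider
$$\Phi=\Big(u,\ \big(2^{-j}e^{is_j(\cdot,u)}\big)_{j\ge1}\Big)\in\mathbb R^p\oplus\bigoplus_jL^2(\mu).$$
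We regard $\Phi$ as a bounded random element of a real Hilbert space.

Let $\sigma$ be the supremum of the limits of $\|\mathbb E^*[\Phi|E'']\|$, over all subsequences and all events $E''\subset E$ of probability $e^{-o(n)}$. By a diagonal argument, it is attained by some events $E_0$. Put
$$\Phi_0=\mathbb E^*[\Phi|E_0],\qquad E'=E_0\cap\{\langle\Phi,\Phi_0\rangle\ge\|\Phi_0\|^2-1/n\}.$$
Since $\Phi$ is bounded, $\mathbb P^*(E'|E_0)\ge c/n$. If $E''\subset E'$ has probability $e^{-o(n)}$ along a further subsequence, then $\Phi''=\mathbb E^*[\Phi|E'']$ satisfies
$$\|\Phi''-\Phi_0\|^2\le\|\Phi''\|^2-\|\Phi_0\|^2+2/n\le o(1).$$
In particular, this applies to $E'$ itself. Consequently, for fixed $\delta>0$ and deterministic unit vectors $b$, the event $\{\langle\Phi-\hat{\mathbb E}\Phi,b\rangle>\delta\}$ cannot have $\hat{\mathbb P}$-probability $e^{-o(n)}$ along any subsequence. This proves (i).

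It also shows that the covariance operator of $e^{is(\cdot,u)}\in L^2(\mu)$ tends to zero in norm for rational $s$. The same holds for all real $s$, since this element is $\sqrt K$-Lipschitz in $s$. The trace of the operator is at most one, so its Hilbert–Schmidt norm tends to zero as well. Writing $v=u-m$, we obtain
$$\iint\big|\widehat{\operatorname{Cov}}\big(e^{is(X,v)},e^{is(X',v)}\big)\big|^2\,\mu(dX)\,\mu(dX')\to0. \tag{4.3}$$

To prove (ii), put $\chi_s(X)=\hat{\mathbb E}e^{is(X,v)}$. An integrating factor gives, for $s\ge0$,
$$|\chi_s-e^{-s^2q_V/2}|\le\int_0^s|\partial_r\chi_r+rq_V\chi_r|\,dr,$$
and the integrand has $L^1(\mu)$ norm at most $\sqrt K+Kr$. Also, $\mu(q_I>M)\le K/M$. It therefore suffices to show that
$$\int b\,(\partial_s\chi_s+sq_V\chi_s)\,d\mu\to0 \tag{4.4}$$
for fixed $s$ and $M$, and for all complex functions $b$ with $|b|\le\mathbf 1\{q_I\le M\}$.

Define
$$F(v)=\int bXe^{is(X,v)}d\mu,\qquad W(v)=\int bXX^\top e^{is(X,v)}d\mu,$$
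$$\bar W=\hat{\mathbb E}W(v),\qquad h(v)=F(v)-is\bar Wv .$$
Then $|h(v)|\le C$ with $C=C(s,K)$, and the left-hand side of (4.4) equals $i\,\hat{\mathbb E}\,v^\top h(v)$. We will show that $h(v)$ can be recovered from a very noisy observation of $v$, whereas that observation barely changes the conditional mean of $v$.

Fix $T>0$, and put $\Gamma=\sqrt T\,g$ and $Y=v+\Gamma$. Define
$$F_T(Y)=\int bXe^{is(X,Y)+s^2Tq_I(X)/2}\,d\mu,\qquad r_X=e^{is(X,\Gamma)+s^2Tq_I(X)/2}-1-is(X,\Gamma).$$
Then
$$F_T(Y)-is\bar WY-h(v)=is\big(W(v)-\bar W\big)\Gamma+\int bXe^{is(X,v)}r_X\,d\mu. \tag{4.5}$$

The mean square of the first term on the right is at most
$$s^2T\iint k(X,X')\,\big|\widehat{\operatorname{Cov}}\big(e^{is(X,v)},e^{is(X',v)}\big)\big|\,d\mu\,d\mu .$$
It tends to zero by (4.3) and the uniform integrability of $k$.

For the second term, a Gaussian computation gives $\mathbb E_g\,r_X\overline{r_{X'}}=e^{\theta}-1-\theta$, where $\theta=s^2T(X,X')/n$. On the support of $b(X)b(X')$ we have $|(X,X')|/n\le M$. Hence the mean square of the second term is at most
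$$C(s,T,M)\ \mathbb E\Big[k(X,X')\min\Big\{M,\frac{|(X,X')|}n\Big\}\Big].$$
This also tends to zero, because $(X,X')/n\to0$ in probability.

By (4.5), $h(v)$ is within $o(1)$ in mean square of a function of $Y$, and hence of $\hat{\mathbb E}[h(v)|Y]$. Consequently,
$$|\hat{\mathbb E}\,v^\top h(v)|\le C\,\hat{\mathbb E}\big|\hat{\mathbb E}[v|Y]\big|+o(1)=C\,\hat{\mathbb E}(v,a(Y))+o(1),$$
where $a(Y)$ is a unit vector in the direction of $\hat{\mathbb E}[v|Y]$.

Comparing the conditional law of $Y$ with $N(0,TI/n)$ shows that the mutual information between $v$ and $Y$ is at most $n\hat{\mathbb E}|v|^2/(2T)\le n/(2T)$. Under the product of their marginal laws, the event $\{(v,a(Y))>\delta\}$ has probability at most $e^{-cn}$ by (i), with $c=c(\delta)$ independent of $T$. By (3.4), its probability under the joint law is at most $1/(2cT)+o(1)$. Since $|v|\le2$,
$$\limsup_{n\to\infty}|\hat{\mathbb E}\,v^\top h(v)|\le C\Big(\delta+\frac1{cT}\Big).$$
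Letting $T\to\infty$ and then $\delta\to0$ proves (4.4), and with it the lemma. $\square$
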